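\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\F{\mathcal F}
\def\dom{\operatorname{dom}}

\begin{document}

\title{A short convergence proof for an abstract descent scheme\\ with two merit functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a short, self-contained proof of the abstract convergence theorem of Bonettini, Ochs, Prato and Rebegoldi, with its hypotheses and conclusions unchanged. The existing proof studies the set of all limit points and makes the Kurdyka--\L{}ojasiewicz inequality uniform around it. We show that both steps can be dropped. If the step lengths were not summable, bisection would produce one convergent subsequence along which they are still not summable and a strong descent inequality holds. The Kurdyka--\L{}ojasiewicz inequality at the limit of this subsequence then gives a contradiction.
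\end{abstract}

\section{Introduction}

Many variational models in imaging and learning lead to a problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f=f_0+f_1,
\end{equation}
with $f_0$ smooth and $f_1$ convex. When $f$ is nonconvex, the usual tool for proving that the iterates of a first-order method converge is the Kurdyka--\L{}ojasiewicz (KL) inequality, which is available for semialgebraic and other definable functions \cite{Kurdyka,BDLS}. After the work on gradient and proximal methods in \cite{AMA,AB}, the properties that a method needs were isolated as an abstract scheme in \cite{ABS}. The scheme was extended to variable parameters and summable errors in \cite{FGP}, and to multi-step error bounds in \cite{Ochs}. Bonettini, Ochs, Prato and Rebegoldi \cite{BOPR} then allowed two merit functions: one decreases along the iterates, while the other has the KL property and is evaluated at auxiliary points. Their main result, \cite[Theorem 5]{BOPR}, underlies the convergence of the inertial inexact methods i$^2$Piano and iPila.

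The KL inequality is local, and the literature has two standard ways of dealing with this. The first fixes a limit point and shows by induction that the iterates are trapped near it \cite{ABS,FGP,BMMN}. This does not prove the theorem of \cite{BOPR}, for which the KL property at one prescribed limit point is not enough (see Remark \ref{rem:example}). The second shows that the set of limit points is compact, that it attracts the sequence and that the function is constant on it. It then builds one desingularization function for a neighborhood of the whole set \cite[Lemmas 5 and 6]{BST}. This is the route of \cite{Ochs,BOPR}, and related frameworks still work with the whole limit set \cite{QTPQ,Tao}. We know of no other proof of the theorem of \cite{BOPR}.

The purpose of this note is to prove that theorem with neither device. We suppose that the step lengths have infinite sum, and discard iterations twice while keeping the sum infinite. (i) We keep only the iterations whose step is large compared with the slope; these satisfy a strong descent inequality. (ii) Among them, we keep a convergent subsequence. For a convergent sequence locality is no obstacle, and the definition of the KL property, used at a single point, shows that the remaining sum is finite.

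The ingredients have known sources. Strong descent and the telescoping estimate that follows from it are due to Absil, Mahony and Andrews \cite{AMA}, after \L{}ojasiewicz. Selection (i) adapts the case distinction on the ratio of consecutive steps used by Attouch and Bolte \cite{AB}; see also the proof of \cite[Theorem 3]{BMMN}. Selection (ii) is known in the theory of ideal convergence as the Bolzano--Weierstrass property of summable ideals \cite{FMRS}. Our contribution is to use this last fact in place of the limit set analysis and the uniformized KL inequality.

Section \ref{sec:prelim} contains the definitions and two elementary lemmas. The theorem is stated and proved in Section \ref{sec:scheme}, without using any result from the works cited above. Section \ref{sec:appl} returns to problem \eqref{eq:problem}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\N=\{0,1,\dots\}$ and $\|\cdot\|$ is the Euclidean norm. In this section $\F:\R^\ell\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\dom(\F)$ is the set where it is finite.

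\begin{definition}\label{def:sub}
Let $\bar z\in\dom(\F)$. We write $w\in\hat\partial\F(\bar z)$ if $\F(z)\geq\F(\bar z)+\langle w,z-\bar z\rangle+o(\|z-\bar z\|)$ as $z\to\bar z$. The \emph{limiting subdifferential} $\partial\F(\bar z)$ consists of the vectors $w$ such that $(\bar z,\F(\bar z),w)$ lies in the closure of
\[
\{(z,\F(z),v):\ z\in\dom(\F),\ v\in\hat\partial\F(z)\}
\]
\cite[Definition 8.3]{RW}. The point $\bar z$ is \emph{stationary} if $0\in\partial\F(\bar z)$.
\end{definition}

Outside $\dom(\F)$ the subdifferential is empty. The \emph{lazy slope} is $\|\partial\F(z)\|_-=\inf\{\|v\|:v\in\partial\F(z)\}$, with $\inf\emptyset=+\infty$. The following standard fact is immediate from the definition.

\begin{lemma}\label{lem:closed}
If $z^{(k)}\to\bar z$, $\F(z^{(k)})\to\F(\bar z)\in\R$ and $\liminf_k\|\partial\F(z^{(k)})\|_-=0$, then $\bar z$ is stationary.
\end{lemma}
\begin{proof}
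Along a subsequence there are $v^{(k)}\in\partial\F(z^{(k)})$ with $v^{(k)}\to0$. The triples $(z^{(k)},\F(z^{(k)}),v^{(k)})$ belong to the closure in Definition \ref{def:sub}, hence so does their limit $(\bar z,\F(\bar z),0)$.
\end{proof}

\begin{definition}\label{def:KL}
The \emph{KL property} holds at $\bar z\in\dom(\F)$ if, for some neighborhood $U$ of $\bar z$, some $\upsilon\in(0,+\infty]$ and some continuous concave $\phi:[0,\upsilon)\to[0,+\infty)$, which vanishes at $0$ and is $C^1$ with $\phi'>0$ on $(0,\upsilon)$,
\[
\phi'(\F(z)-\F(\bar z))\,\|\partial\F(z)\|_-\geq1\qquad\text{whenever } z\in U \text{ and } 0<\F(z)-\F(\bar z)<\upsilon .
\]
A \emph{KL function} is one that has this property throughout its domain.
\end{definition}

The next lemma (cf.\ \cite{FMRS}) is our only use of compactness. Its proof is the bisection proof of the Bolzano--Weierstrass theorem, with the indices weighted instead of counted.

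\begin{lemma}\label{lem:BW}
Let $K\subset\N$, let $\{y^{(k)}\}_{k\in K}\subset\R^\ell$ be bounded, and let $d_k\geq0$ be real numbers with $\sum_{k\in K}d_k=+\infty$. Then there is $J\subset K$ such that $\sum_{k\in J}d_k=+\infty$ and the subsequence $\{y^{(k)}\}_{k\in J}$ converges.
\end{lemma}
\begin{proof}
Call a closed cube $Q$ heavy if the numbers $d_k$ with $k\in K$ and $y^{(k)}\in Q$ have infinite sum. A cube containing the whole sequence is heavy, and if a heavy cube is cut into $2^\ell$ cubes of half the side, one of them is heavy. So there are heavy cubes $Q_0\supset Q_1\supset\cdots$ shrinking to a point. Choose finite sets $J_j\subset\{k\in K:y^{(k)}\in Q_j\}$ with $\sum_{k\in J_j}d_k\geq j$, and let $J=\bigcup_jJ_j$. The sum over $J$ is infinite, and $y^{(k)}\in Q_j$ for every $k\in J$ outside the finite set $J_0\cup\dots\cup J_{j-1}$.
\end{proof}

\section{Abstract algorithm scheme}\label{sec:scheme}

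We first recall the scheme of \cite[Condition 3]{BOPR}, keeping its notation and labels.

\begin{condition}[Abstract algorithm scheme]\label{cond}
The functions $\F:\R^n\times\R^m\to\R\cup\{+\infty\}$ and $\Phi:\R^n\times\R^q\to\R\cup\{+\infty\}$ are proper and lower semicontinuous, and $\Phi$ is bounded from below. For $k\in\N$ we are given $x^{(k)},u^{(k)}\in\R^n$, $\rho^{(k)}\in\R^m$, $s^{(k)}\in\R^q$ and real numbers $d_k\geq0$ and $a_k,b_k>0$. Terms $d_j$ with negative index are zero. The following hold, the inequalities being required for all $k\in\N$.
\begin{enumerate}[label={[H\arabic*]},leftmargin=*]
\item\label{H1} $\Phi(x^{(k+1)},s^{(k+1)})+a_kd_k^2\leq\Phi(x^{(k)},s^{(k)})$.
\item\label{H2} For some nonnegative numbers $r_k\to0$,
\[
\Phi(x^{(k+1)},s^{(k+1)})\leq\F(u^{(k)},\rho^{(k)})\leq\Phi(x^{(k)},s^{(k)})+r_k .
\]
\item\label{H3} For some $b>0$, some summable sequence $\zeta_k\geq0$, and some weights $\theta_i\geq0$ of sum $1$ indexed by a finite set $I\subset\mathbb Z$,
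\[
b_{k+1}\|\partial\F(u^{(k)},\rho^{(k)})\|_-\leq b\sum_{i\in I}\theta_id_{k+1-i}+\zeta_{k+1}.
\]
\item\label{H4} Whenever a subsequence $(x^{(k_j)},\rho^{(k_j)})$ converges to a point $(x^*,\rho^*)$,
\[
\|u^{(k_j)}-x^{(k_j)}\|\to0\qquad\text{and}\qquad\F(u^{(k_j)},\rho^{(k_j)})\to\F(x^*,\rho^*).
\]
\item\label{H5} $\|x^{(k+1)}-x^{(k)}\|\leq p\,d_{k+k'}$, for some fixed $p>0$ and $k'\in\mathbb Z$.
\item\label{H6} $\sum_kb_k=+\infty$, $\ \sup_k1/(a_kb_k)<+\infty\ $ and $\ \inf_ka_k>0$.
\end{enumerate}
\end{condition}

The conditions enter the proof as follows.
\begin{itemize}
\item Sufficient decrease \ref{H1}, relative error \ref{H3} and the parameter condition \ref{H6} give strong descent on a set of iterations that carries, up to an additive constant, at least half of each partial sum of $\{d_k\}$.
\item Condition \ref{H2} and the continuity condition \ref{H4} allow us to use the KL inequality along any convergent subsequence of these iterations.
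\item The distance condition \ref{H5} transfers summability from $d_k$ to the steps of $x^{(k)}$. There is no such condition on the steps of $\rho^{(k)}$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 5]{BOPR}}]\label{thm:main}
Assume Condition \ref{cond}. If $\F$ is a KL function and $\{(x^{(k)},\rho^{(k)})\}_{k\in\N}$ is bounded, then:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{k}d_k<+\infty$;
\item $\sum_{k}\|x^{(k+1)}-x^{(k)}\|<+\infty$, so that $\{x^{(k)}\}_{k\in\N}$ converges;
\item when $\{\rho^{(k)}\}_{k\in\N}$ converges as well, the limit of $(x^{(k)},\rho^{(k)})$ is stationary for $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
The slopes in \ref{H3} are finite, so $(u^{(k)},\rho^{(k)})\in\dom(\F)$. By \ref{H2} and \ref{H1}, the values $\Phi(x^{(k)},s^{(k)})$, $k\geq1$, are then finite and decrease to some $\F^*\in\R$. For $k\geq1$ put
\[
t_k=\Phi(x^{(k)},s^{(k)})-\F^*,\qquad z^{(k)}=(u^{(k-1)},\rho^{(k-1)}),\qquad\sigma_k=\|\partial\F(z^{(k)})\|_- .
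\]
In this notation, \ref{H1} and \ref{H2} give
\begin{equation}\label{eq:chain}
a_kd_k^2\leq t_k-t_{k+1}\leq t_k\leq\F(z^{(k)})-\F^*\longrightarrow0 .
\end{equation}
Since $\inf_ka_k>0$, the $d_k$ are bounded. Shifting the indices by $i$ increases $\sum_{k=1}^Nd_k$ by at most $|i|\sup_kd_k$, so summing \ref{H3} gives a constant $C$ with
\begin{equation}\label{eq:sum}
\sum_{k=1}^Nb_k\sigma_k\leq b\sum_{k=1}^Nd_k+C\qquad\text{for all }N\geq1 .
\end{equation}

(i) Suppose that $\sum_kd_k=+\infty$, and let
\[
K=\{k\geq1:\ b_k\sigma_k<2b\,d_k\}.
\]
By \eqref{eq:sum}, the indices outside $K$ contribute at most $\frac12\sum_{k=1}^Nd_k+\frac{C}{2b}$ to $\sum_{k=1}^Nd_k$. Hence $\sum_{k\in K}d_k=+\infty$. For $k\in K$ we have $d_k>0$, so \eqref{eq:chain} gives $t_k>0$ and the strong descent inequality
\begin{equation}\label{eq:strong}
\sigma_kd_k\leq\frac{2b}{b_k}\,d_k^2\leq c\,(t_k-t_{k+1}),\qquad\text{where } c=\sup_j\frac{2b}{a_jb_j}<+\infty .
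\end{equation}

By Lemma \ref{lem:BW} there is $J\subset K$ with $\sum_{k\in J}d_k=+\infty$ along which $(x^{(k-1)},\rho^{(k-1)})$ converges to a point $z^*$. By \ref{H4} and \eqref{eq:chain}, $z^{(k)}\to z^*$ along $J$ and $\F(z^*)=\F^*$. Take $U,\upsilon,\phi$ from the KL property at $z^*$. After removing finitely many indices from $J$, every $k\in J$ satisfies $z^{(k)}\in U$ and $0<t_k\leq\F(z^{(k)})-\F^*<\upsilon$. Since $\phi'$ is nonincreasing, the KL inequality yields $\phi'(t_k)\sigma_k\geq1$. By \eqref{eq:strong} and concavity,
\[
d_k\leq\phi'(t_k)\,\sigma_kd_k\leq c\,\phi'(t_k)(t_k-t_{k+1})\leq c\,\bigl(\phi(t_k)-\phi(t_{k+1})\bigr)\qquad\text{for all }k\in J .
\]
The last expression is nonnegative for every $k\geq k_0=\min J$ and telescopes. Thus $\sum_{k\in J}d_k\leq c\,\phi(t_{k_0})<+\infty$, a contradiction.

(ii) This follows from (i) and \ref{H5}.

(iii) By (i) and \eqref{eq:sum}, $\sum_kb_k\sigma_k<+\infty$. As $\sum_kb_k=+\infty$, we get $\liminf_k\sigma_k=0$. If $(x^{(k)},\rho^{(k)})\to\bar z$, then \ref{H4} and \eqref{eq:chain} give $z^{(k)}\to\bar z$ and $\F(z^{(k)})\to\F(\bar z)=\F^*$, and Lemma \ref{lem:closed} applies.
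\end{proof}

The two remarks below are not needed for the proof.

\begin{remark}\label{rem:more}
The argument gives slightly more than stated.

(a) Summing \eqref{eq:strong} gives $\sum_{k\in J}\sigma_kd_k\leq ct_1$, while $\sum_{k\in J}d_k=+\infty$. So $\liminf_{k\in J}\sigma_k=0$, and $z^*$ is stationary by Lemma \ref{lem:closed}. The KL property is therefore needed only at stationary limit points. In particular, the proof also covers the convention in which a KL function is required to have the property only where $\partial\F\neq\emptyset$.

(b) The equality $\liminf_k\sigma_k=0$ was obtained without assuming that $\rho^{(k)}$ converges. By boundedness, there is a subsequence along which $\sigma_k\to0$ and $\rho^{(k-1)}$ tends to some $\rho^*$. By \ref{H4}, \eqref{eq:chain} and Lemma \ref{lem:closed}, the point $(\lim_kx^{(k)},\rho^*)$ is stationary.
\end{remark}

\begin{remark}\label{rem:example}
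The point $z^*$ cannot be replaced by an arbitrary limit point, even a stationary one. Let $n=m=q=1$, $\Phi(x,s)=s^2$, $a_k=b_k=1$ and
\[
d_k=\frac1{k+1},\qquad x^{(k)}=(-1)^kd_k,\qquad s^{(k)}=\sqrt{2d_k},\qquad u^{(k)}=s^{(k+1)} .
\]
Let $\rho^{(k)}=1$ if $k$ is a power of $2$, and $\rho^{(k)}=0$ otherwise. Take a continuous $g:\R\to\R$ which, for each $k$, equals the constant $(u^{(k)})^2$ near $u^{(k)}$. Set $\F(u,0)=g(u)$, $\F(u,1)=u^2$, and $\F=+\infty$ elsewhere. Then $\F(u^{(k)},\rho^{(k)})=\Phi(x^{(k+1)},s^{(k+1)})$, and the slope at $(u^{(k)},\rho^{(k)})$ is $2u^{(k)}\rho^{(k)}$, which is summable and can serve as $\zeta_{k+1}$. Condition \ref{cond} holds with $r_k=0$, $p=2$ and $k'=0$. The KL property holds at the stationary limit point $(0,1)$, with $\phi(t)=\sqrt t$. Nevertheless, the series in (i) and (ii) both diverge. Here Lemma \ref{lem:BW} selects the other limit point $(0,0)$, where the KL property fails.
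\end{remark}

\section{Applications of the abstract scheme}\label{sec:appl}

For problem \eqref{eq:problem}, the scheme is used in \cite{BOPR} with the merit function
\begin{equation}\label{eq:merit}
\F(u,\rho)=f(u)+\tfrac12\rho^2,\qquad u\in\R^n,\ \rho\in\R .
\end{equation}
In this case the convergence of $\rho^{(k)}$ need not be checked.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, with $\F$ as in \eqref{eq:merit}, the sequence $\{x^{(k)}\}_{k\in\N}$ has finite length and its limit is stationary for $f$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(ii) the sequence has finite length and a limit $x^*$. By Remark \ref{rem:more}(b), there is $\rho^*$ with $0\in\partial\F(x^*,\rho^*)=\partial f(x^*)\times\{\rho^*\}$.
\end{proof}

Condition \ref{cond} is verified for i$^2$Piano and iPila, with this $\F$, in \cite[Appendix A]{BOPR}. That verification is independent of how the abstract theorem is proved, and we do not repeat it.

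\section{Conclusions}

We proved the convergence theorem of \cite{BOPR} in full by reducing it to a single convergent subsequence with strong descent. One bisection replaces both the four-part analysis of the limit set \cite[Lemma 4]{BOPR} and the uniformized KL inequality \cite[Lemma 2]{BOPR}, and no quadratic recursion for $d_k$ has to be linearized. Like the theorem itself, the argument is qualitative and gives no convergence rate. It would be natural to try the same extraction on nonmonotone schemes such as that of \cite{QTPQ}.

\end{document}
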